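# How Many Parameters of a CP-Factorized Convolutional Network Count for Generalization?

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Sun, Su, Suzuki and Huang (2020) bound the generalization error of a convolutional network by the number of parameters left after pruning its CP decomposition. For depth $n$, rank $R$, $w$ channels and kernels with $K$ taps, this number is about $nR(2w+K)$. We determine how far it can be lowered. Let $\Gamma$ be the product of the layers' tensorization factors, times the input norm, divided by the margin. For $R\le\min\{K,w\}$, the correct count is
$$n\big(K\min\{R,\Gamma^2\}+R\min\{w,\Gamma^2R\}\big).$$
The upper bound holds up to logarithms and applies to the network itself. The lower bound holds against every compression algorithm, up to an arbitrarily small loss in the exponent, once $R,K,w,\Gamma$ are at least polylogarithmic. For arbitrary rank, the two counts differ by at most $\Gamma^4$. In particular, when $\Gamma$ is polylogarithmic, capacity stops growing with rank and width at about $nK^2$.

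## 1 Introduction

Compression is one explanation of why large networks generalize: a network that is close to a small one inherits the small one's guarantee (Arora et al., 2018). Li et al. (2020) apply this idea to convolutional networks through the CP decomposition. They discard the smallest components of each layer and count the remaining parameters. The resulting error is controlled by the following quantity.

**Definition 1.1 (CP layer and tensorization factor).** A CP layer of rank $R$ maps a multichannel signal $X$ to
$$MX=\sum_{r=1}^R b_r\,\big(c_r*\langle a_r,X\rangle\big),$$
where $a_r,b_r$ are channel vectors and $c_r$ is a filter with $K$ taps. Its tensorization factor is
$$t=\max_\omega\sum_{r=1}^R\|a_r\|\,\|b_r\|\,|\hat c_r(\omega)|.$$

In their analysis, $t$ decides how many components to keep, and every parameter of a kept component is then charged in full. We ask whether this charge is necessary.

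A bound on $t$ is restrictive: at each frequency, the layer is a matrix of nuclear norm at most $t$. Even copying $w$ channels costs $t\ge w$. However, components in different frequency bands do not compete for this budget. Our results quantify both effects.

**Summary of Contributions**

1. **A smaller count.** We lower both the filter term $RK$ and the channel term $Rw$ (Theorem 4.1). The new count is linear in depth and, up to logarithms, never exceeds the old one.
2. **A matching lower bound.** For $R\le\min\{K,w\}$, the new count is essentially optimal in depth, rank, kernel size, width and margin simultaneously (Theorem 4.2).
3. **The point where improvement ends.** In that regime, both terms of the original count are necessary once $\Gamma^2\ge\max\{R,w/R\}$.

## 2 Related Works

**Upper bounds for convolutional networks.** Long and Sedghi (2020) count parameters. Ledent et al. (2021) and Graf et al. (2022) use $(2,1)$-type norms, which can grow with the number of channels while $t$ stays fixed. The low-rank bounds of Ledent et al. (2025) depend polynomially on the width. The bound of Galanti et al. (2023) is free of the width but contains the product of the kernel sizes.

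**Comparison with Shamir (2026).** The closest upper bound is Shamir's, for networks with bounded operator and Frobenius norms. Applied to CP layers on $H\times W$ images, it gives the count $n\Gamma^4(HW)^2$. Ours is $O(n\min\{\Gamma^2(K+R^2),\Gamma^6K^2\})$, with the image size appearing only in logarithms.

We borrow two ideas from that paper: sampling channels with variance proportional to the squared norm a layer destroys, and telescoping these losses over the layers. Our addition is a compression of the filters with the same variance property. It combines Maurey's sampling (Pisier, 1981) with an optimal design of frequencies (Kiefer and Wolfowitz, 1960; Bhaskara et al., 2023).

**Lower bounds.** Bartlett et al. (2017) show that the product of operator norms is necessary. Daniely and Granot (2019) and Vardi et al. (2022) shatter large sets with one hidden layer. Their width-dependent constructions use matrices of large nuclear norm. The convolutional bounds of Vardi et al. are linear in the patch overlap, which is at most $K$. Khavari and Rabusseau (2021) treat linear tensor models. We know of no earlier lower bound in terms of the tensorization factor.

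Our construction uses the classical local decoding of Reed–Muller codes along lines (see Yekhanin, 2012). The link between such codes and large Rademacher averages appears, in other settings, in Briët, Naor and Regev (2012) and Briët, Dvir and Gopi (2017).

## 3 Notations and Preliminaries

Signals live on $G=\mathbb Z_H\times\mathbb Z_W$. Convolutions are circular with stride one, and there are no biases. We write $\|\cdot\|$ for the Euclidean norm of a signal and the operator norm of a linear map, and $\sigma$ for the ReLU.

Put $\hat c(\omega)=\sum_uc(u)e^{-i\omega\cdot u}$. At frequency $\omega$, a layer acts by the matrix $\hat M(\omega)=\sum_r\hat c_r(\omega)b_ra_r^\top$. Hence $\|\hat M(\omega)\|_F\le t$ and $\|M\|\le t$.

Our $t$ is that of Definition 4.2 in Li et al., with the Fourier normalization $\sqrt{HW}$ absorbed. Their appendix uses a larger variant, with the maximum inside the sum. Our upper bound covers both, while our lower bound concerns Definition 4.2.

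A network $\mathbb M$ computes $M_n\sigma(M_{n-1}\cdots\sigma(M_1X))$. Its class scores are fixed entries of the output, or more generally fixed orthonormal linear functionals of it. The margin is the correct score minus the largest other score. We write $L_\gamma$ and $\hat L_\gamma$ for the probability of a margin at most $\gamma$, under the distribution and on $m$ i.i.d. samples respectively. Inputs satisfy $\|X\|\le B$. The notation $\tilde O$ hides powers of $\log(2mnHWRw\Gamma)$.

A set of inputs is **$\Gamma$-shattered** by an architecture if every binary labeling is realized by a network whose margin exceeds $B\prod_kt_k/\Gamma$ at every point.

Besides the inequalities of Hoeffding and McDiarmid, we use two published facts.

* **Sauer (1972).** A family of more than $2^{\mu-1}$ labelings of $\mu$ points shatters at least $\mu/2$ of them.
* **Rudin (1959).** For every $N$ there are signs $\epsilon_0,\dots,\epsilon_{N-1}$ with $|\sum_v\epsilon_ve^{iv\theta}|\le5\sqrt N$ for all $\theta$.

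## 4 CNNs with CP Layers: Compression and Its Limits

### 4.1 Randomized Compression of a CP Layer

**Algorithm 1.** *Input:* a layer normalized to $t<1$, and an integer $J\asymp\Gamma^2$.

1. Choose $2K$ frequencies by a design weighted by $1-\|\hat M(\omega)\|_F^2$.
2. Sample $2J$ components at each chosen frequency, and interpolate to all frequencies.
3. Sample input channels, and use them to estimate the projection onto the span of the surviving $a_r$.
4. Round the parameters randomly.

Steps 1 and 2 are skipped if $R\le4J$.

### 4.2 Generalization Guarantee

Let layer $k$ have rank $R_k$, $K_k$ taps and $s_k$ input channels. Define its effective rank and width by
$$\bar R_k=\min\{R_k,\Gamma^2K_k\},\qquad \bar s_k=\min\{s_k,\Gamma^2\bar R_k\}.$$
Let $\bar s_{n+1}$ be the number of output channels that the scores read.

**Theorem 4.1.** Fix an architecture and $\Gamma\ge1$. With probability at least $1-\delta$, every network and every $\gamma>0$ with $B\prod_kt_k\le\Gamma\gamma$ satisfy
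$$L_0(\mathbb M)\le\hat L_\gamma(\mathbb M)+\tilde O\left(\sqrt{\frac{\sum_k\big[K_k\min\{R_k,\Gamma^2\}+\bar R_k(\bar s_k+\bar s_{k+1})\big]+\log(1/\delta)}{m}}\right).$$

*Remark.* The theorem can be applied before or after the pruning of Li et al. Suppose the sizes are uniform and the scores read at most two channels. Then the sum is $O(nd^+)$, where
$$d^+=K\min\{R,\Gamma^2\}+\bar R\min\{w,\Gamma^2\bar R\},\qquad \bar R=\min\{R,\Gamma^2K\}.$$

### 4.3 The Lower Bound

Put $\rho=\min\{R,K\}$ and
$$d^-=K\min\{\rho,w,\Gamma^2\}+\rho\min\{w,\Gamma^2\rho\}.$$
Then $d^-=d^+$ whenever $R\le\min\{K,w\}$, and $d^+\le\Gamma^4d^-$ always.

**Theorem 4.2 (Main Theorem).** For every $\varepsilon\in(0,1)$ there is a constant $C$ with the following property. Let $n\ge3$ and $\ell=\log_2(16nRKw\Gamma)$, and suppose $\min\{R,K,w,\Gamma\}\ge\ell^C$. Then some architecture of depth $n$, with rank at most $R$, at most $K$ taps and at most $w$ channels, $\Gamma$-shatters
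$$\mu\ge n\,(d^-)^{1-\varepsilon}$$
inputs.

**Corollary 4.3.** For this architecture, let $\gamma=B/\Gamma$ and $m\ge\mu$. There is a distribution on which the following holds with probability at least $1-e^{-\mu/32}$. Some network $\mathbb M$ with $\prod_kt_k=1$ satisfies
$$L_0(\hat{\mathbb M})\ge\hat L_\gamma(\mathbb M)+\tfrac18\sqrt{\mu/m}$$
for **every** classifier $\hat{\mathbb M}$.

*Remark.* Thus no choice of compressed network gives a better worst-case guarantee. The construction uses kernels as large as the image. Appendix D transfers it to square kernels on arbitrarily large images, with pooled scores.

**Proof sketch of Theorem 4.2.** The first layer stores a Reed–Muller codeword at each frequency. An input retrieves one by playing a pure tone, and the Fourier coefficients of that codeword appear across the channels. The ReLU multiplies each coefficient by a carrier whose phase the input chooses. The second layer is a filter bank that adds up shifted pieces of the codeword. This runs the local decoder at all positions at once, and the third layer averages the answers. Two different CP decompositions of the first layer give the two terms of $d^-$.

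To gain the factor $n$, we place many such blocks along one channel of all-pass filters. An input passes the earlier blocks unnoticed and comes into focus only in front of its own.

## 5 Evaluation of the Bounds

The results are asymptotic, and we report no experiments. In each regime below, the original count is of order $nR(w+K)$, and our two bounds agree in the sense of Theorems 4.1 and 4.2.

| Regime | Correct count |
|---|---|
| $\Gamma$ polylogarithmic, $R\le\sqrt K$ | $nK$ |
| $\Gamma$ polylogarithmic, $\sqrt K\le R\le\min\{K,w\}$ | $nR^2$ |
| $\Gamma$ polylogarithmic, $R\ge K$ and $w\ge K$ | $nK^2$ |
| $\Gamma^2\le R\le K$ and $w\ge\Gamma^2R$ | $n\Gamma^2(K+R^2)$ |
| $R\le\min\{K,w\}$ and $\Gamma^2\ge\max\{R,w/R\}$ | $nR(w+K)$ |

## 6 Conclusion and Discussion

For low-rank CP layers, the tensorization factor determines how much of the parameter count must be paid for with samples. Three gaps remain:

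* a factor of up to $\Gamma^4$ when $R>\min\{K,w\}$;
* the loss $\varepsilon$ in the exponent;
* parameters below the polylogarithmic threshold, such as fixed $3\times3$ kernels, where only the upper bound applies.

The lower bound is a worst-case statement. It leaves room for bounds that use further properties of trained networks.

# Supplementary Material

* Appendix A: the upper bound
* Appendix B: shattering with three layers
* Appendix C: adding capacity across depth
* Appendix D: completing the lower bound

## A Complete Proof of the Upper Bound

Let $\eta=1/(n+1)$ and $J=\lceil2048\Gamma^2\rceil$. Networks with some $t_k=0$ are trivial. By homogeneity, rescale so that $B=1$, all channel vectors have unit norm, and $t_k^2=1-\eta$. Since $(1-\eta)^{n/2}>1/2$, the rescaled margin is at least $\gamma'=1/(2\Gamma)$.

**Lemma A.1 (design).** Let a finite family $\{\psi_\omega\}$ span $\mathbb C^K$. There are $\omega_1,\dots,\omega_{2K}$, possibly repeated, such that $\Sigma=\sum_l\psi_{\omega_l}\psi_{\omega_l}^*$ is invertible and $\psi_\omega^*\Sigma^{-1}\psi_\omega\le1$ for all $\omega$.

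*Proof.* Maximize $\det\Sigma$, and put $h_\omega=\psi_\omega^*\Sigma^{-1}\psi_\omega$. As $\sum_lh_{\omega_l}=K$, some $l$ has $h_{\omega_l}\le1/2$. Replacing $\omega_l$ by $\omega$ multiplies the determinant by
$$(1-h_{\omega_l})(1+h_\omega)+|\psi_{\omega_l}^*\Sigma^{-1}\psi_\omega|^2.$$
This is at most $1$, so $h_\omega\le1$. ∎

The next lemma is a variant of Lemma 2 in Shamir (2026).

**Lemma A.2 (few channels).** Let $P$ be an orthogonal projection of rank $q$ on $\mathbb R^s$, and let $\nu=\lceil\log_2(1/\eta)\rceil$. There is a random real matrix $T$ with at most $4Jq\nu$ nonzero columns, $\|T\|\le(1+2s)^\nu$ and $\mathbb ET=P$, such that
$$\mathbb E\|(T-P)x\|^2\le\frac{\|x-Px\|^2+\eta\|x\|^2}{J}\qquad(x\in\mathbb C^s).$$

*Proof.* Assume $q\ge1$, and let $\pi_j=\frac12(P_{jj}/q+1/s)$. Let $S$ be the average of $4Jq$ independent matrices $e_je_j^\top/\pi_j$ with $j\sim\pi$. Then $\mathbb ES=I$, $\|S\|\le2s$ and $\mathbb E\|P(S-I)x\|^2\le\|x\|^2/(2J)$.

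With independent copies $S_i$, set $T_0=0$ and $T_i=T_{i-1}+PS_i(I-T_{i-1})$. Only sampled columns are nonzero, $PT_i=T_i$, and $1+\|T_i\|\le(1+2s)^i$. Moreover,
$$T_i-P=P(S_i-I)(I-T_{i-1}).$$
So $\mathbb ET_i=P$ for $i\ge1$, and $v_i=\mathbb E\|(T_i-P)x\|^2$ satisfies $v_i\le(\|x-Px\|^2+v_{i-1})/(2J)$. Since $v_0\le\|x\|^2$, the matrix $T=T_\nu$ works. ∎

**Lemma A.3 (one layer).** Algorithm 1 yields a random layer $\tilde M$ with $\mathbb E\tilde M=M$ and
$$\mathbb E\|(\tilde M-M)X\|^2\le\frac4J\big(\|X\|^2-\|MX\|^2\big)\quad\text{for all }X.$$

*Proof.* Put $\lambda(\omega)=1-\|\hat M(\omega)\|_F^2\ge\eta$ and
$$\Delta_\omega(x)=\|x\|^2-\|\hat M(\omega)x\|^2\ge\lambda(\omega)\|x\|^2.$$
By Parseval, it suffices to bound the variance at each frequency by $4\Delta_\omega(x)/J$.

*Step 1.* Round $\lambda$ down to a power of two, $\bar\lambda$. Let $\phi(\omega)=(e^{-i\omega\cdot u})_u\in\mathbb C^K$, with $u$ ranging over the taps. Apply Lemma A.1 to $\phi/\sqrt{\bar\lambda}$, and set $\beta_l(\omega)=\phi(\omega_l)^*\Sigma^{-1}\phi(\omega)/\bar\lambda(\omega_l)$. Since $\hat M(\omega)$ is linear in $\phi(\omega)$,
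$$\hat M(\omega)=\sum_l\beta_l(\omega)\hat M(\omega_l),\qquad\sum_l|\beta_l(\omega)|^2\bar\lambda(\omega_l)\le\lambda(\omega).\tag{1}$$
Each $\beta_l$ is the transform of a complex filter $g_l$ on the same taps. These filters are determined by the pairs $(\omega_l,\bar\lambda(\omega_l))$.

*Step 2.* At $\omega_l$, let $\tau=\sum_r|\hat c_r(\omega_l)|\le1$. Pick $r$ with probability $|\hat c_r(\omega_l)|/\tau$, and output $\tau b_ra_r^\top$ times the phase of $\hat c_r(\omega_l)$. If $\tau=0$, output $0$. This estimate of $\hat M(\omega_l)$ is unbiased, with Frobenius variance
$$\tau^2-\|\hat M(\omega_l)\|_F^2\le2\bar\lambda(\omega_l).$$
Average $2J$ draws, independently for each $l$, and interpolate by (1). The variance at $\omega$ is at most $\lambda(\omega)/J$. Taking the real part of the kernel preserves the mean. It also preserves this bound, by convexity and $\lambda(-\omega)=\lambda(\omega)$.

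Call the result $M'$. Its filters are $\operatorname{Re}\sum_lz_{rl}g_l$, where $|z_{rl}|\le1$ and at most $4JK$ of the $z_{rl}$ are nonzero. If $R\le4J$, take instead $M'=M$, with the $g_l$ being the unit impulses. In both cases the variance so far is at most $\Delta_\omega(x)/J$, and $A=\hat M'(\omega)$ satisfies
$$\mathbb E\|A\|_F^2\le\|\hat M(\omega)\|_F^2+\lambda(\omega)=1.$$

*Step 3.* Let $P$ project onto the span of the surviving $a_r$, so that $A=AP$. Replace $M'$ by $M'T$, with $T$ from Lemma A.2. We have
$$\|A\|_F^2\|x-Px\|^2\le\|A\|_F^2\|x\|^2-\|Ax\|^2.$$
By Jensen's inequality, the right side has expectation at most $\Delta_\omega(x)$. Hence this step adds variance at most $2\Delta_\omega(x)/J$.

*Step 4.* Round the entries of $T^\top a_r$ and $b_r$, and the real and imaginary parts of $z_{rl}$, to a grid containing $0$. Do so independently and without bias. By multilinearity the layer stays unbiased. All parameters are bounded by $(1+2s)^\nu$, and $|\beta_l|\le\sqrt{2/\eta}$. So $\tilde O(1)$ bits per parameter make the change at most $\sqrt{\eta/J}$ in operator norm. This adds variance at most $\Delta_\omega(x)/J$.

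The three errors are martingale increments, so their variances add. ∎

**Proof of Theorem 4.1.** Compress the layers independently. Let $X_k$ and $\tilde X_k$ be the inputs to layer $k$ in the two networks, and put $D_k=\mathbb E(\|\tilde X_k\|^2-\|M_k\tilde X_k\|^2)$. Lemma A.3 and the contraction property of $\sigma$ give
$$\mathbb E\|\tilde X_{k+1}\|^2\le\mathbb E\|\tilde X_k\|^2-D_k/2,$$
$$\mathbb E\|\tilde X_{k+1}-X_{k+1}\|^2\le\mathbb E\|\tilde X_k-X_k\|^2+4D_k/J.$$
Thus $\sum_kD_k\le2$, and the mean squared output error is at most $8/J$. By Markov's inequality, on any fixed example the margin changes by less than $\gamma'/2$ with probability at least $3/4$.

Compressed layer $k$ has $O(\bar R_k)$ components and reads $\tilde O(\bar s_k)$ channels. Only the entries of $b_r$ that the next layer reads affect the output. Including designs and indices, the compressed network therefore has a description of $\tilde O(d)$ bits, where $d$ is the sum in the theorem.

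Following Schapire et al. (1998), take $2\lceil4\ln m\rceil+1$ independent compressions. Let $h$ be the majority vote of the indicators that their margin is at most $\gamma'/2$. By Hoeffding's inequality, the expected population mean of $h$ is at least $L_0(\mathbb M)-1/m$. Its expected sample mean is at most $\hat L_\gamma(\mathbb M)+1/m$. Finally, $h$ lies in a fixed class of log-cardinality $\tilde O(d)$. Hoeffding's inequality and a union bound over that class finish the proof. ∎

## B Shattering with Three Layers

Below, $\operatorname{poly}(p)$ denotes a quantity bounded by an absolute power of $p$.

**Proposition B.1.** Let $p\ge13$ be prime, $2\le D\le p$, $L=(2Dp)^D$ and $h=\lfloor p/D\rfloor$. Let $N$ be a multiple of $L$ and $J$ a power of two, with $NJ\le2^p$. Put $A=\lfloor(N-1)/2\rfloor$.

There are $AJh^D$ inputs on $\mathbb Z_N$, with $\operatorname{poly}(p)$ channels, that are $\Gamma_0$-shattered by three-layer networks with $JL\operatorname{poly}(p)$ channels. This can be done with either

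* **(a)** rank $N\operatorname{poly}(p)$ and $\Gamma_0=\sqrt J\operatorname{poly}(p)$, or
* **(b)** when $J=1$, rank $L\operatorname{poly}(p)$ and $\Gamma_0=\sqrt L\operatorname{poly}(p)$.

The two scores are the output $f$ at position $0$ and an identically zero channel.

We need an integral representation in the style of Barron (1993).

**Lemma B.2.** For $Z\ge1$ there is a random pair $(\beta,\theta)\in\mathbb R\times\mathbb R^3$, with $|\beta|=O(Z^3)$ and $\|\theta\|=1$, such that
$$z\cos\varphi=\mathbb E\,\beta\,\sigma(\langle\theta,(z,\varphi,1)\rangle)\qquad(|z|,|\varphi|\le Z).$$

*Proof.* Extend the identity on $[-1,1]$ to a smooth odd $2\pi$-periodic function. This gives $z=Z\sum_{k\ge1}c_k\sin(kz/Z)$ with $\sum k^2|c_k|=O(1)$. Hence
$$z\cos\varphi=\frac Z2\sum_{k,\pm}c_k\sin(kz/Z\pm\varphi).$$
For $|u|\le U=2\pi\lceil kZ\rceil$, Taylor's formula gives
$$\sin u=\sigma(u+U)-\int_{-U}^U\sigma(u-u')\sin u'\,du'.$$
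After the affine forms are normalized, this is a signed mixture of ReLUs of mass $O(k^2Z^2)$. The total mass is $O(Z^3)$. Sample from the normalized absolute value of the mixture. ∎

**Proof of Proposition B.1.** The points are indexed by
$$(\alpha,\kappa,x)\in\{1,\dots,A\}\times\{0,1\}^{\log_2J}\times\{0,\dots,h-1\}^D.$$
Fix labels $\pm1$.

*The code.* For each $(\alpha,\kappa)$, interpolate the labels by a polynomial $P_{\alpha\kappa}$ on $\mathbb F_p^D$ of degree at most $D(h-1)\le p-2$. A univariate polynomial of degree at most $p-2$ sums to zero over $\mathbb F_p$. So for every direction $u$,
$$P_{\alpha\kappa}(x)=-\sum_{\tau\in\mathbb F_p^*}P_{\alpha\kappa}(x+\tau u).$$

Write $v\bmod L$ with $D$ digits in base $2Dp$, and let $\bar v\in\mathbb F_p^D$ be its digits modulo $p$. Call $v$ *good* if all its digits are at most $2Dp-p$. The good positions form a fraction at least $(1-\frac1{2D})^D\ge\frac12$.

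Let $i_\tau$ be the integer whose digits are the coordinates of $x/\tau$, taken in $\{0,\dots,p-1\}$. Choose integers $g^\alpha_\tau(\kappa,v)\in(-p,p)$, for $v\in\mathbb Z_L$, congruent to $-P_{\alpha\kappa}(\tau\bar v)$. Adding $i_\tau$ to a good $v$ causes no carry. Therefore
$$F_0(v):=\sum_{\tau\in\mathbb F_p^*}g^\alpha_\tau(\kappa,v+i_\tau)\equiv P_{\alpha\kappa}(x)\pmod p\quad\text{for good }v.\tag{2}$$
Also $|F_0|<p^2$ everywhere.

*Flat coefficients.* For $\iota\in\{0,1\}^{\log_2J}$ and $0\le j<L$, the functions
$$\Phi_{\iota j}(\kappa,v)=\sqrt2\cos\big(\pi\langle\iota,\kappa\rangle+2\pi jv/L-\pi/4\big)$$
form an orthogonal basis, each with squared norm $JL$. Expand
$$g^\alpha_\tau=(JL)^{-1/2}\sum_{\iota,j}y^\alpha_{\tau\iota j}\Phi_{\iota j}.$$
Represent each residue $r\in\{0,\dots,p-1\}$ independently by $r$ or $r-p$, with mean zero. Hoeffding's inequality gives $\Pr(|y^\alpha_{\tau\iota j}|>p^2)\le2e^{-p^2}$. Since $JL\le2^p$, for each $(\alpha,\tau)$ we can fix representatives with all $|y^\alpha_{\tau\iota j}|\le p^2$.

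*The inputs.* Take Rudin's signs $\epsilon_v$. After negating them if necessary, the set $V=\{v\text{ good}:\epsilon_v=1\}$ has at least $N/4$ elements. Let $\{\cdot\}$ denote the fractional part, and put $\varphi_0(v)=2\pi\{\alpha v/N\}$. The input has the following channels:

* $1$, $1_V$, $\varphi_0$, $\cos\varphi_0$ and $\sin\varphi_0$;
* the bits of $\kappa$, as constant channels;
* $\{2^e(v+i_\tau)/L\}$, for $\tau\in\mathbb F_p^*$ and $0\le e<p$.

It does not depend on the labels, and its norm is at most $\sqrt N\operatorname{poly}(p)$.

If $j$ has binary digits $j_e$, then
$$\varphi=\pi\langle\iota,\kappa\rangle+2\pi\sum_ej_e\{2^e(v+i_\tau)/L\}-\pi/4$$
is a linear combination of the channels. Its coefficients are bounded and depend only on $(\tau,\iota,j)$. It satisfies $\sqrt2\cos\varphi=\Phi_{\iota j}(\kappa,v+i_\tau)$.

*Layer 1.* Let $\Pi_\xi$ be the filter projecting onto the frequencies $\pm\xi\in\mathbb Z_N$. Write $y=y^\alpha_{\tau\iota j}$. The *lookup filter* $\sum_{\alpha'=1}^Ay^{\alpha'}_{\tau\iota j}\Pi_{\alpha'}$ maps $\cos\varphi_0$ to $y\cos\varphi_0$ and $\sin\varphi_0$ to $y\sin\varphi_0$. Moreover,
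$$y\cos\varphi=(y\cos\varphi_0)\cos(\varphi+\varphi_0)+(y\sin\varphi_0)\cos(\varphi+\varphi_0-\pi/2).$$
Each term has the form $z\cos\varphi'$, where $z$ and $\varphi'$ are computed by convolutions of the input and $|z|,|\varphi'|\le p^2$.

For each $(\tau,\iota,j)$ and each of the two terms, draw $m_0$ independent pairs from Lemma B.2 with $Z=p^2$. For each pair, create the channel $(JL)^{-1/2}\sigma(\langle\theta,(z,\varphi',1)\rangle)$. Also copy the channels $1$ and $1_V$.

Let $H_j$ be the sum of the channels with index $j$, weighted by $\sqrt2\beta/m_0$. Then
$$\mathbb EH_j(v)=(JL)^{-1/2}\sum_{\tau,\iota}y^\alpha_{\tau\iota j}\Phi_{\iota j}(\kappa,v+i_\tau).$$
Each $H_j(v)$ is a sum of at most $2pJm_0$ independent terms, bounded by $\operatorname{poly}(p)/(m_0\sqrt{JL})$. There are at most $2^{4p}$ choices of input, $j$ and $v$. By Hoeffding's inequality, for some $m_0=\operatorname{poly}(p)$ we can fix the draws so that, for all these choices,
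$$|H_j(v)-\mathbb EH_j(v)|\le\frac1{20\sqrt L}.\tag{3}$$

The pointwise part of this layer needs one component per input channel, and contributes $\operatorname{poly}(p)$ to $t_1$. The lookup part has two decompositions.

* **(a)** Use two components for each $\alpha'$, with filter $\Pi_{\alpha'}$ and an output vector of norm $\operatorname{poly}(p)$. Different $\alpha'$ occupy disjoint frequencies. This gives $2A$ components and $t_1\le\operatorname{poly}(p)$.
* **(b)** For $J=1$, use two components for each $(\tau,j)$, with the lookup filter and an output vector of norm at most $\sqrt{m_0/L}$. This gives at most $2pL$ components and $t_1\le\sqrt L\operatorname{poly}(p)$.

*Layer 2.* Let $F=\sum_j\Pi_{jN/L}H_j$. The filter $\Pi_{jN/L}$ fixes $\mathbb EH_j$, and $\sum_j\mathbb EH_j=F_0$. Each frequency is passed by at most two of these filters. So (3) gives $\|F-F_0\|^2\le N/200$.

Create the channels $\sigma(F+2p^2(1-1_V)-i)$ for integers $|i|\le p^2$. This takes $L+2$ components. The weight vector defining $H_j$ has norm at most $\sqrt J\operatorname{poly}(p)$, so $t_2\le\sqrt J\operatorname{poly}(p)$.

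*Layer 3.* Let $\Psi$ equal $\pm1$ at the integers in $(-p^2,p^2)$ congruent to $\pm1$ modulo $p$. Let it vanish at all other integers, and interpolate linearly. It is $1$-Lipschitz, and it is a combination of the functions $\sigma(\cdot-i)$ with coefficients bounded by $2$.

One component with filter $\epsilon_{-v}/\sqrt N$ therefore has $t_3\le\operatorname{poly}(p)$ and outputs, at position $0$,
$$f=\frac1{\sqrt N}\sum_v\epsilon_v\,\Psi\big(F(v)+2p^2(1-1_V(v))\big).$$
With $F_0$ in place of $F$, this equals the label times $|V|/\sqrt N$, by (2). By Cauchy–Schwarz, the true margin is at least $\sqrt N/4-\sqrt{N/200}>\sqrt N/6$. Both claims follow. ∎

## C Adding Capacity across Depth

The difficulty is that a constant loss per layer would make $\Gamma$ exponential in $n$.

**Proposition C.1.** Suppose three-layer networks on $\mathbb Z_N$, with scores $(f,0)$ as above, $\Gamma_0$-shatter $\mu_0$ inputs with $s_0$ channels. For every $n\ge5$ there is $Q=O(s_0\log(nN\mu_0s_0))$ such that depth-$n$ networks on $\mathbb Z_N\times\mathbb Z_Q$ can $O(Q\Gamma_0)$-shatter at least $n\mu_0/16$ inputs. Rank and width increase by at most two.

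*Proof.* Let $s=2s_0+1$, and let $Q'>2s$ be an odd number fixed below. Put $Q=16Q'$ and $G'=\mathbb Z_N\times\mathbb Z_{Q'}$. Then $G=G'\times\mathbb Z_{16}\cong\mathbb Z_N\times\mathbb Z_Q$.

*Step 1: one nonnegative input channel.* Scale the inputs to norm at most $\sqrt N$. Split each channel into its positive and negative parts, and place these in columns $1,\dots,s-1$ of a single signal $u\ge0$ on $G'$.

Absorb each input vector of the first layer into taps across the columns. This multiplies $t_1$ by at most $\sqrt{2s}$. Let the later layers act within columns. Column $0$ then carries the original computation. Rescale each layer to tensorization factor $1/4$. The output $f$ keeps its sign, and
$$\frac{\sqrt N}{64\sqrt{2s}\,\Gamma_0}<|f|\le\sqrt N.\tag{4}$$

Put $u(0,s)=192\sqrt N$, and let $u$ vanish at all remaining positions. Route column $s$ to column $0$ of the output through one extra channel, with gain $1/4$ per layer. Now each $t_k\le1/2$ and $\|u\|=O(\sqrt N)$. The output signal $y$ vanishes on column $s+1$, and
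$$y(0,0)=3\sqrt N+f\ge2.$$

*Step 2: moving a block into its own band.* On $\mathbb Z_{16}$, let $e=1_{\{0,8\}}$. Let $C_1$ be the odd residues, $C_2=\{2,6,10,14\}$ and $C_3=\{4,12\}$. Define
$$\psi_k=e-\frac2{|C_k|}1_{C_k}.$$
Direct computation gives $\frac12\psi_k*e=\psi_k$ and $\psi_{k+1}*1_{C_k}=0$, as well as
$$\sigma(Y\otimes\psi_k)=\sigma(Y)\otimes e+\frac2{|C_k|}\sigma(-Y)\otimes1_{C_k}.$$
Tensor the filters of layer $k$ with $\psi_k/2$. By these identities, the resulting *block* maps $u\otimes e$ to $y\otimes\psi_3$.

Split signals on $G$ by their frequency $\xi$ in $\mathbb Z_{16}$:

* the *mean part* has $\xi=0$, and we identify it with a function on $G'$;
* the *odd part* has $\xi$ odd;
* the *work part* has $\xi$ even and nonzero.

The transform of $\psi_k/2$ is bounded by $2$ and vanishes outside the work band. So each layer of a block contributes at most $1$ to the tensorization factor on that band, and nothing elsewhere.

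*Step 3: the deep network.* One channel, the *bus*, runs from input to output. At layer $k<n$, its filter keeps the mean part, deletes the work part, and applies an operator $U_k$ to the odd part. Here $U_k$ multiplies each pair of frequencies $\pm\omega$ by an independent random sign. The last layer keeps only the mean part.

For $1\le j\le\lfloor(n-1)/4\rfloor$, place a block in layers $4j-2$, $4j-1$ and $4j$. It reads the bus, and its output is added to the bus before the ReLU of layer $4j$. The bus and the blocks use disjoint bands, so every layer has $t\le1$.

For each $j$ and each original input $u$, define the new input
$$X=\beta+U_1\cdots U_{4j-3}\,z,\qquad z=\big((1+2u)1_{u>0}\big)\otimes(1_{\{0\}}-1_{\{8\}}).$$
The mean part $\beta$ equals $1$, except that $\beta(0,s+1)=(7+3\sqrt N)/8$. The two scores are output entries above $(0,0)$ and $(0,s+1)$. Given a labeling, choose block $j$ to realize the labels of the $j$-th group.

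*Step 4: following an input.* Call $X$ *flat* if the odd part of its bus preactivation is bounded by $1$ at every layer other than $4j-3$. Suppose $X$ is flat.

Before layer $4j-3$, the bus is nonnegative and has no work part. The ReLU does nothing, and the earlier blocks receive zero.

At layer $4j-3$ the preactivation is $\beta+z$, because the $U_k$ are commuting involutions. The ReLU adds
$$2u\otimes1_{\{8\}}=u\otimes e-u\otimes(1_{\{0\}}-1_{\{8\}}).$$
So block $j$ acts as on the input $u\otimes e$, and it adds $y\otimes\psi_3$ to the bus at layer $4j$.

Above $(0,0)$, the preactivation at that layer is $1+o+y(0,0)\psi_3$, where the odd part satisfies $|o|\le1$. The ReLU zeroes coordinates $4$ and $12$ and preserves the others. Since $o$ sums to zero on the remaining coordinates, the mean becomes $(7+y(0,0))/8$. Above $(0,s+1)$, the mean is unchanged.

The ReLU never lowers the mean part, so it stays at least $1$. Layer $4j+1$ contains no block and deletes the work part. Hence nothing is clipped afterwards, and later blocks receive zero. The score difference is exactly $f/8$.

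*Step 5: flatness.* For a fixed odd signal $o$ and a position $g$, the value $(U_ko)(g)$ is a Rademacher sum. Its squared coefficients total at most $2\|o\|^2/|G|$, so
$$\Pr\big(|(U_ko)(g)|>1\big)\le2\exp\big(-|G|/(4\|o\|^2)\big).\tag{5}$$

For $k<4j-3$, apply (5) to $U_{k+1}\cdots U_{4j-3}z$. For $k>4j-3$, consider the trajectory started at layer $4j-3$ from $\beta+z$. Its state before layer $k$ is independent of $U_k$. Its odd part has norm at most $\|z\|$, since the odd part of a signal $x$ is $(x-x(\cdot+8))/2$ and $\sigma$ is $1$-Lipschitz. So (5) applies again.

We have $\|z\|^2=O(sN)$ and $|G|=16NQ'$. Take a union bound over positions, layers and inputs. With a suitable $Q'=O(s\log(nN\mu_0s))$, for each fixed labeling all inputs are flat with probability greater than $1/2$.

Hence one choice of the $U_k$ works for more than half of the labelings. By Sauer's lemma, at least
$$\tfrac12\mu_0\lfloor(n-1)/4\rfloor\ge n\mu_0/16$$
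inputs are shattered. Finally, $\|X\|=O(\sqrt{NQ})$, and (4) gives the claimed margin. ∎

## D Complete Proof of the Lower Bound

**Proof of Theorem 4.2.** Choose a prime $p\in[\ell^a,2\ell^a]$ with $a=\lceil6/\varepsilon\rceil$. In the applications below, $NJ\le Kw\le2^p$ and $Q\le\operatorname{poly}(p)$. Let $\Lambda\ge p^3$ be an absolute power of $p$ that bounds the combined overheads of Propositions B.1 and C.1. Take $C$ so large that $R,K,w,\Gamma\ge\Lambda^3$.

Given a target $\lambda\in[\Lambda,K]$, take the largest $D$ with $L=(2Dp)^D\le\lambda$. Then $2\le D\le\ell$ and $L\ge\lambda/p^2$. Since $p^{\varepsilon/2}\ge4\ell^2$,
$$h\ge\frac{2Dp}{4D^2}\ge(2Dp)^{1-\varepsilon/2},\qquad\text{so}\qquad h^D\ge L^{1-\varepsilon/2}.$$

*The filter term.* Use Proposition B.1(b) with $\lambda=\min\{\rho,w,\Gamma^2\}/\Lambda^2$. Let $N$ be the largest multiple of $L$ not exceeding $K/\Lambda$. Rank and width are at most $\Lambda L\le\min\{R,w\}$. There are at most $\Lambda N\le K$ taps, and $\Lambda\sqrt L\le\Gamma$. The number of points is at least
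$$K\min\{\rho,w,\Gamma^2\}^{1-\varepsilon/2}/\operatorname{poly}(p).$$

*The channel term.* Use Proposition B.1(a) with $\lambda=\min\{\rho,w\}/\Lambda^2$. Let $N$ be the largest multiple of $L$ not exceeding $\rho/\Lambda$. Let $J$ be the largest power of two not exceeding $\min\{\Gamma^2/\Lambda^2,\ w/\min\{\rho,w\}\}$. Rank and taps are at most $\Lambda N\le\rho$. The width is at most $\Lambda JL\le w$, and $\Lambda\sqrt J\le\Gamma$. The number of points is at least
$$\rho\min\{w,\Gamma^2\rho\}^{1-\varepsilon/2}/\operatorname{poly}(p).$$

Take the larger of the two constructions. For $n=3$, use it directly. For $n=4$, output $(f,-f)$ and append an identity layer. For $n\ge5$, apply Proposition C.1. In each case,
$$\mu\ge n(d^-)^{1-\varepsilon/2}/\operatorname{poly}(p).$$
Since $d^-\ge K\ge\ell^C$, enlarging $C$ absorbs the denominator. ∎

**Proof of Corollary 4.3.** Draw inputs uniformly from the shattered set, with independent uniform labels $\pm1$. Every classifier then has $L_0\ge1/2$.

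Let $Z_i$ be the sum of the sample labels at point $i$. A network that realizes the majority labels, rescaled to $\prod_kt_k=1$, has
$$\hat L_\gamma=\frac12-\frac1{2m}\sum_i|Z_i|.$$
We have $\mathbb EZ_i^2=m/\mu\ge1$ and $\mathbb EZ_i^4\le4(m/\mu)^2$. Hölder's inequality gives $\mathbb E|Z_i|\ge\frac12\sqrt{m/\mu}$, so the expected gap is at least $\frac14\sqrt{\mu/m}$. Changing one sample changes the gap by at most $1/m$, and McDiarmid's inequality finishes the proof. ∎

**Square kernels on large images.** Let $G=\mathbb Z_N\times\mathbb Z_Q$, with $Q=1$ when $n\le4$. Put $k=\lceil\sqrt N\rceil$, and let $H\ge2kQ$ be any multiple of $NQ$. The homomorphism
$$\pi:\mathbb Z_H^2\to G,\qquad(u_1,u_2)\mapsto(u_1+ku_2,\ u_2)$$
maps the box $[0,kQ)^2$ onto $G$. Choose a set $S$ of representatives in this box, and let $\Omega=1_S*1_{-S}/|G|$.

Replace each filter $c$ by $c'=(c\circ\pi)\Omega$. It fits in a square with at most $16NQ^2$ taps, an overhead that $\Lambda$ absorbs. Since $\Omega$ sums to $1$ on every fiber of $\pi$,
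$$c'*(X\circ\pi)=(c*X)\circ\pi.$$

View the frequencies $\xi$ of $G$ as frequencies of $\mathbb Z_H^2$. Then
$$\hat c'(\omega)=\frac1{|G|}\sum_\xi\hat\Omega(\omega-\xi)\,\hat c(\xi).$$
The weights are nonnegative, since $\hat\Omega=|\hat1_S|^2/|G|$. They sum to $\Omega(0)=1$, because $(S-S)\cap\ker\pi=\{0\}$. Hence no tensorization factor increases.

Finally, pool each score over its fiber with unit-norm weights. Scores and input norms both grow by $\sqrt{|\ker\pi|}$, so the lifted inputs remain $\Gamma$-shattered. ∎
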